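# Sharp mixing times of non-reversible and reversible samplers for Bayesian mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ascolani, Manildo and Zanella introduced a non-reversible sampler for mixture models. Their scaling limit, derived under the prior, suggests that it converges in time linear in the sample size $n$. We determine its mixing time on actual posterior distributions. The data come from a finite mixture and are fitted with a sparse finite mixture, a Dirichlet process mixture, or a Pitman–Yor mixture with discount $\sigma$. The warm-start mixing time then has exact order $n$, $n\log n$ and $n^{1+\sigma/2}$, respectively. In all three cases the marginal Gibbs sampler is more expensive by a factor of exact order $\sqrt n$. This gain does not come from non-reversibility: the reversible chain that is being lifted has the same order. We then construct a reversible sampler that mixes in $O(n)$ steps for all three priors, and so outperforms the non-reversible one on infinite mixtures. With at least two true components, no sampler that moves one observation at a time has a smaller order.

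**Key words:** MCMC, lifted Markov chains, Dirichlet process, Pitman–Yor process, weak Poincaré inequality

## 1 Introduction

### 1.1 Bayesian mixture models

Let $\{f_\theta:\theta\in\Theta\}$ be positive densities, with $\Theta\subset\mathbb R^d$ open, and write $f_G=\int f_\theta\,G(d\theta)$. Consider the model
$$
G=\sum_k w_k\delta_{\theta_k}\sim \mathrm{PY}(\alpha,\sigma,p_0),\qquad c_i\mid G\overset{\rm iid}{\sim}\mathrm{Cat}(w),\qquad Y_i\mid c,G\overset{\rm ind}{\sim} f_{\theta_{c_i}},
$$
where PY denotes the Pitman–Yor process with base density $p_0$ and $\alpha>0$. We treat three cases and attach a sequence $\kappa_n$ to each.

- **(F) Sparse finite mixture.** There are $K$ components with $\mathrm{Dir}(a,\dots,a)$ weights and $a<\min\{1,d/2\}$. Thus $\sigma=-a$ and $\alpha=Ka$. Set $\kappa_n=1$.
- **(D) Dirichlet process.** Here $\sigma=0$. Set $\kappa_n=\log n$.
- **(P) Pitman–Yor process.** Here $0<\sigma<1$. Set $\kappa_n=n^{\sigma/2}$.

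The allocations $c$ induce a partition $\rho$ of $[n]$ with $|\rho|$ blocks. Our target is its posterior distribution $\pi$.

Let $\tau$ be a partition of $[n]\setminus\{i\}$ and let $S\in\tau\cup\{\emptyset\}$. Write $\tau^S$ for the partition obtained by adding $i$ to $S$. Then
$$
\pi(\tau^S)=z_\tau\,a_S\,q_S,\qquad a_S=|S|-\sigma\ \ (S\in\tau),\qquad a_\emptyset=\alpha+\sigma|\tau|. \tag{1}
$$
Here $q_S$ is the predictive density of $Y_i$ given the observations in $S$. The constant is $z_\tau=m(\tau,Y_{-i})/\{(n-1+\alpha)m(Y)\}$, where $m$ denotes marginal densities under the model.

### 1.2 The marginal Gibbs sampler and its lifted competitor

The marginal Gibbs sampler $P_{\rm MG}$ (Neal, 2000, Algorithm 3) picks $i$ uniformly and reallocates it according to (1). Ascolani, Manildo and Zanella (2025), henceforth AMZ, make two changes to it. They first replace it with a reversible kernel $P_{\rm R}$, which picks a pair of clusters and then moves one point between them. They then lift $P_{\rm R}$ to a non-reversible kernel $P_{\rm NR}$ by giving each pair a persistent direction.

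AMZ prove that $P_{\rm NR}$ is never much worse than $P_{\rm MG}$, and they report large gains in experiments. Their theoretical evidence for a gain is a scaling limit for finite mixtures with an uninformative likelihood. This leaves open how fast $P_{\rm NR}$ is when there are data, which of the two changes is responsible, and whether one can do better.

### 1.3 Overview of the results

We answer these questions for data from a finite mixture. The table gives the order of the number of predictive density evaluations needed to mix from a warm start.

| Sampler | (F) | (D) | (P) |
|---|---|---|---|
| $P_{\rm MG}$ | $n^{3/2}$ | $n^{3/2}\log n$ | $n^{(3+\sigma)/2}$ |
| $P_{\rm R}$ and $P_{\rm NR}$ | $n$ | $n\log n$ | $n^{1+\sigma/2}$ |
| Capped sampler $P_{\rm C}$ (Section 2.2) | $n$ | $n$ | $n$ |

The first two rows are exact orders. The last row is an upper bound, and it is optimal among all single-point samplers when there are at least two true components.

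The mechanism is as follows. Besides the true clusters, the posterior contains of order $\kappa_n$ spurious ones, and the largest of these has size of order $\sqrt n$. Its size performs a random walk and needs about $n$ moves to decorrelate. The Gibbs sampler touches this cluster once every $\sqrt n$ iterations, while the pair samplers touch it once every $\kappa_n$ iterations. Momentum does not help, because points cannot flow persistently between clusters of different composition.

### 1.4 Related literature

**Convergence of samplers for mixtures.** Kamatani (2011) showed that data augmentation needs of order $\sqrt n$ sweeps in a mixture of two known densities, one of which is superfluous. This is the closest precedent for our Gibbs rate. Mou et al. (2019) prove polynomial mixing of a parameter-space algorithm for symmetric two-component mixtures. Franzolini and Gaffi (2026) bound the cost per iteration of slice samplers. Our framework of warm starts and random data follows Ascolani and Zanella (2024).

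**Lifted chains.** Lifting can give up to a square-root improvement (Chen, Lovász and Pak, 1999; Diaconis, Holmes and Neal, 2000). Barboni, Grazzi and Zanella (2026) point out that reversing at every rejection can restore diffusive behaviour. They propose discrete Hamiltonian dynamics, whose exact simulation evaluates the target at all neighbouring states. Proposition 4 below is a rigorous obstruction of this kind for $P_{\rm NR}$, valid for every target.

**Posterior asymptotics.** Rousseau and Mengersen (2011) showed that superfluous components empty at rate nearly $n^{-1/2}$ when $a<d/2$. Ascolani (2026) proved the analogue for the Dirichlet process, together with an evidence lower bound of the order used here. The discrepancy $D$ in Appendix B has the same form as the one in that paper. We need such statements without sub-polynomial losses and for all three priors, so we prove what we use.

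### 1.5 Structure of the paper

Section 2 defines the samplers and Section 3 states the mixing time results. Section 4 gives the obstruction to ballistic motion, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 The samplers

### 2.1 Samplers that operate over pairs of clusters

We recall the kernels of AMZ. They act on labels $c\in[K]^n$, with $K=n$ in cases (D) and (P). The target $\pi(c)$ draws $\rho$ from $\pi$ and gives its blocks distinct uniform labels. Let $n_k$ be the size of cluster $k$. A pair $e=\{k,l\}$ is selected with probability
$$
p_c(e)=\frac{n_k+n_l}{n}\times
\begin{cases}
1/(K-1)&\text{in case (F)},\\
1/|\rho|&\text{in (D), (P), if } n_kn_l>0,\\
1/\{(|\rho|+1)(n-|\rho|)\}&\text{in (D), (P), otherwise}.
\end{cases}\tag{2}
$$
With the remaining probability nothing happens.

An *attempt* $k\to l$ fails if $n_k=0$. Otherwise it picks $i$ uniformly in cluster $k$, proposes $c'=(c_{-i},l)$, and succeeds with probability
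$$
\min\Big\{1,\frac{\pi(c')\,p_{c'}(e)\,n_k}{\pi(c)\,p_c(e)\,(n_l+1)}\Big\}.
$$
The kernel $P_{\rm R}$ selects $e$ and makes an attempt in a uniformly chosen direction.

For the lifted kernel each pair carries an orientation $v_e\in\{\pm1\}$, which is uniform under the extended target. The kernel $\bar P$ selects $e$, makes an attempt in direction $v_e$, and flips $v_e$ if the attempt fails. Then $P_{\rm NR}=F\bar PF$. The refresh kernel $F$ resamples all orientations with probability $\xi/n$, for a fixed $\xi>0$. In cases (D) and (P) it also always resamples the orientations that involve an empty label.

### 2.2 A reversible sampler with capped cluster sizes

The kernel $P_{\rm C}$ acts on partitions. One step from $\rho$ is as follows.

1. Choose a block with probability proportional to $\min\{\text{its size},\sqrt n\}$, and choose $i$ uniformly in it. Let $r_i(\rho)$ be the resulting probability of choosing $i$.
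2. Remove $i$ and write $\rho=\tau^S$. Draw $S'\in\tau\cup\{\emptyset\}$ with probability proportional to $\hat a_{S'}=\min\{a_{S'},\sqrt n\}$.
3. Move to $\tau^{S'}$ with probability
$$
\min\Big\{1,\frac{a_{S'}\,q_{S'}\,r_i(\tau^{S'})\,\hat a_S}{a_S\,q_S\,r_i(\tau^S)\,\hat a_{S'}}\Big\}.
$$

By (1), detailed balance holds for each $i$, so $P_{\rm C}$ is $\pi$-reversible. A step needs two predictive evaluations and no knowledge of the true mixture. Without the caps, it is a collapsed form of Algorithm 5 of Neal (2000).

### 2.3 Accounting for cost

As in AMZ, we compare lazy kernels that use about one predictive evaluation per step. For $j\in\{\mathrm R,\mathrm{NR},\mathrm C\}$ put $Q_j=(I+P_j)/2$. The kernel $Q_{\rm MG}$ picks $i$ uniformly and performs the Gibbs update with probability $1/(|\tau|+1)$, or with probability $1/K$ in case (F).

## 3 Mixing time results

### 3.1 Assumptions

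The data are i.i.d. from $f^*=\sum_{j=1}^{K^*}w_j^*f_{\theta_j^*}$, with positive weights and distinct atoms. In case (F) we take $K>K^*$. Put
$$
L_\theta=f_\theta/f^*,\qquad \chi(\theta)=\int f_\theta^2/f^*,\qquad \ell(\theta)=\min\{1,\min_j|\theta-\theta_j^*|^2\}.
$$

- **(A1)** On small disjoint balls $B_j$ centred at the $\theta_j^*$, the density $p_0$ is bounded away from $0$ and $\infty$, and $\theta\mapsto f_\theta(y)$ is $C^2$. On these balls $f_\theta\le Bf^*$ and $|\nabla f_\theta|+|\nabla^2f_\theta|\le Bf_\theta$, for a function $B(y)\geq1$ with $\int B^4f^*<\infty$.
- **(A2)** In case (F), $\chi<\infty$ holds $p_0$-almost everywhere. In case (D), $\int\log\chi\,dp_0<\infty$. In case (P), $\int\chi^r\,dp_0<\infty$ for some $r>\sigma$.
- **(A3)** The functions $f_{\theta_j^*}$ and their first partial derivatives in $\theta$ are linearly independent. There is a function $T$ with $|T|\le1$ such that $\bar T(\theta)=\int Tf_\theta$ vanishes at every $\theta_j^*$ and satisfies $\bar T\ge c\,\ell$ for some $c>0$.

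These conditions hold for Gaussian location and Poisson kernels with their conjugate base measures in cases (F) and (D). In case (P) they hold for both kernels with compactly supported base measures satisfying (A1). They also hold for the $N(\theta,I)$ kernel with base $N(m,s^2I)$ when $2\sigma s^2<1$. Appendix E gives the verification.

### 3.2 Main results

An initial law is *$M$-warm* if it is at most $M$ times the invariant law. Let $t_{\rm mix}(Q;M,\epsilon)$ be the first time at which the law of $\rho_t$ is within $\epsilon$ of $\pi$ in total variation, for every $M$-warm start. This time depends on the data. We use the following notation.

- $t_{\rm mix}(Q)\lesssim r_n$ means that $t_{\rm mix}(Q;M,\epsilon)/r_n$ is bounded in probability for all $M$ and $\epsilon$.
- $t_{\rm mix}(Q)\gtrsim r_n$ means that for each $\eta>0$ there are $M,c>0$ with $\liminf_n\mathbb P\{t_{\rm mix}(Q;M,1/4)\ge cr_n\}\ge1-\eta$.
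- $t_{\rm mix}(Q)\asymp r_n$ means that both hold.

**Theorem 1.** *Under (A1)–(A3), in each of the cases (F), (D) and (P),*
$$
t_{\rm mix}(Q_{\rm NR})\asymp n\kappa_n,\qquad t_{\rm mix}(Q_{\rm R})\asymp n\kappa_n,\qquad t_{\rm mix}(Q_{\rm MG})\asymp n^{3/2}\kappa_n .
$$

Thus the linear time suggested by AMZ is correct for sparse finite mixtures, even with data. It fails by a logarithm for the Dirichlet process and by a power of $n$ for the Pitman–Yor process. The capped sampler removes this loss.

Call a kernel *single-point* if its invariant law has $\rho$-marginal $\pi$ and each step reallocates at most one observation. It may be non-reversible, carry arbitrary auxiliary variables and use the data in any way.

**Theorem 2.** *Under (A1)–(A3), in all three cases, $t_{\rm mix}(Q_{\rm C})\lesssim n$. If $K^*\ge2$, every sequence of single-point kernels $Q$ satisfies $t_{\rm mix}(Q)\gtrsim n$.*

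AMZ also compare their method with split–merge samplers (Jain and Neal, 2004). Let $P_{\rm SM}$ be any $\pi$-reversible kernel of the following form. It selects two observations, each pair with probability at most $C/n^2$. It then either stays put, splits their common block in two, or merges their two blocks.

**Theorem 3.** *Assume (A1)–(A3) and let $p=p_n\in[0,1]$. The lazy version $Q$ of $(1-p)P_{\rm MG}+pP_{\rm SM}$ satisfies $t_{\rm mix}(Q)\gtrsim\min\{n^{3/2},\sqrt n/p\}$.*

Such a scheme therefore needs of order $n^{3/2}$ Gibbs updates or $\sqrt n$ split–merge proposals, however the splits are designed. A typical proposal involves of order $n$ observations.

*Remark 1 (feasible starts).* Take a $\sqrt n$-consistent estimate of the true weights and atoms. Perturb it as in (5) below with $(h,\mu)\sim\Lambda$, and allocate the observations given the resulting $G$. Estimation only shifts $h$ by $O_{\mathbb P}(1)$. By Lemmas 3 and 5(a), this initial law is therefore within any prescribed total variation distance of a warm start, with high probability. So the upper bounds apply to it.

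## 4 Why lifting does not change the order

Write $\mathcal E_P(f)=\langle f,(I-P)f\rangle$, with the inner product of the invariant law. Given any numbers $T_1,\dots,T_n\in[-1,1]$, define a regularised between-cluster sum of squares:
$$
t_k=\sum_{i:c_i=k}T_i,\qquad U_k=\frac{t_k^2}{\sqrt n\,(n_k+\sqrt n)},\qquad U=\sum_kU_k .
$$

**Proposition 4.** *Let $\pi$ be any positive distribution on $[K]^n$. Let $g=\varphi(U)$, where $\varphi:[0,\infty)\to[0,1]$ is smooth with compact support. Then, for all $f$,*
$$
\mathcal E_{P_{\rm R}}(g)\le\Gamma,\qquad \langle g,(I-P_{\rm NR})f\rangle^2\le\Gamma\,\mathcal E_{P_{\rm NR}}(f),\qquad\text{where }\ \Gamma=\frac Cn\Big(\mathbb E_\pi\frac1{|\rho|}+\frac1{\sqrt n}\Big)
$$
*and $C$ depends only on $\varphi$ and $\xi$.*

By the proof of Lemma 1(b), $g$ needs of order $1/\Gamma$ steps to change appreciably, with or without lifting. Under the prior, for centred $T_i$, the statistic $U$ is close to zero and so obstructs nothing. With data and $T_i=T(Y_i)$, the spurious clusters make $U$ fluctuate at order one.

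## 5 Discussion

In the regime studied here, the sampler of AMZ has a polynomial advantage over the Gibbs sampler. The advantage comes from how often it visits small clusters, and tuning that frequency gives the optimal order.

Our results concern warm starts, functions of the partition, and a fixed true mixture. They do not cover the transient phase from a random allocation, label switching, or large Dirichlet parameters. They also do not rule out large constant-factor gains from lifting when components overlap. Condition (A2) excludes the normal–inverse-gamma model, for which $\chi$ is infinite with positive prior probability. We do not know the rates in that case.

## Appendix A. General results about mixing and lifting

Part (a) of the next lemma is the standard use of a weak Poincaré inequality (Röckner and Wang, 2001; Andrieu et al., 2022).

**Lemma 1.** *Let $Q$ be of the form $(I+P)/2$, or reversible and positive semidefinite.*

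*(a) Suppose $\mathrm{Var}(f)\le\epsilon+t_0\mathcal E_Q(f)$, with $t_0\geq 1$, on a $Q$-invariant class that contains all $[0,1]$-valued functions of $\rho$. From an $M$-warm start, the law of $\rho_t$ is then within $\{M(\epsilon+e^{-t/t_0})\}^{1/2}$ of $\pi$.*

*(b) Let $g(\rho)\in[0,1]$ satisfy $\pi(g=1)\ge1/M$ and $\pi(g>0)\le1/4$. Suppose $\langle g,(I-Q)f\rangle^2\le\Gamma\mathcal E_Q(f)$ for all $f$. Then $t_{\rm mix}(Q;M,1/4)\ge1/(16M^2\Gamma)$. For reversible $Q$ one may take $\Gamma=\mathcal E_Q(g)$.*

*Proof.* In both cases $\|f\|^2-\|Qf\|^2\ge\mathcal E_Q(f)$.

(a) The quantity $\mathrm{Var}(Q^tg)-\epsilon$ is multiplied by at most $1-1/t_0$ at each step. Apply Cauchy–Schwarz, with $g$ an indicator.

(b) We have $\sum_s\mathcal E_Q(Q^sg)\le1$. Hence
$$
\langle g,(I-Q^t)g\rangle=\sum_{s<t}\langle g,(I-Q)Q^sg\rangle\le\sqrt{\Gamma t}.
$$
The left side equals $\frac12\mathbb E\{g(\rho_t)-g(\rho_0)\}^2$ in stationarity. Start the chain from the invariant law conditioned on $g=1$. Then $\mathbb P\{g(\rho_t)=0\}\le2M\sqrt{\Gamma t}$, so the distance to $\pi$ is at least $3/4-2M\sqrt{\Gamma t}$. The last claim is Cauchy–Schwarz. ∎

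The kernel $Q_{\rm MG}$ is positive semidefinite, so the lemma applies to all our kernels.

Orient each pair $e=\{k,l\}$ so that $v_e=+1$ means $k\to l$. If $c'$ is obtained from $c$ by moving one point from $k$ to $l$, put
$$
J_e(c,c')=\min\Big\{\frac{\pi(c)p_c(e)}{n_k},\ \frac{\pi(c')p_{c'}(e)}{n_l+1}\Big\},\qquad\nabla g=g(c')-g(c).
$$
This is the flow from $c$ to $c'$ in direction $+$, and also the flow from $c'$ to $c$ in direction $-$. Sums written $\sum J_e(\cdots)$ run over all such $(c,c')$. Let $\varrho_e(c)$ be the sum of the failure probabilities of the two attempts at $c$.

**Lemma 2.** *For a function $f(c,v)$, let $\bar f(c)=\mathbb E_vf$ and $b_e(c)=\mathbb E_v[v_eFf]$. Then $\sum_eb_e^2\le\mathrm{Var}_vf$, and*
$$
\mathcal E_{P_{\rm NR}}(f)\ge\frac\xi n\,\mathbb E_\pi\mathrm{Var}_vf+\sum_e\Big\{\tfrac12\sum J_e\big[(\nabla\bar f)^2+(\nabla b_e)^2\big]+\mathbb E_\pi\big[p_c(e)\varrho_eb_e^2\big]\Big\}. \tag{3}
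$$
*For a function $g(c)$ we have $\mathcal E_{P_{\rm R}}(g)=\frac12\sum_e\sum J_e(\nabla g)^2$ and*
$$
\langle g,(I-P_{\rm NR})f\rangle=\sum_e\sum J_e\,\nabla g\,\big\{\tfrac12(\nabla\bar f+\nabla b_e)+b_e(c)\big\}. \tag{4}
$$

*Proof.* The kernel $F$ is self-adjoint and fixes functions of $c$. For each $c$ it contracts $f-\bar f$ by a factor of at most $1-\xi/n$. Bessel's inequality gives the first claim.

Next, $\mathcal E_{P_{\rm NR}}(f)=\|f\|^2-\|Ff\|^2+\mathcal E_{\bar P}(Ff)$. The last term is half the mean squared increment of $Ff$ under $\bar P$. In the contribution of $e$, average over the other orientations by Jensen's inequality, using $\mathbb E[Ff\mid c,v_e]=\bar f+v_eb_e$. Successes give the gradient terms in (3), and failures give the last term.

For (4), let $(X_0,X_1)$ be a stationary step of $\bar P$. The left side equals $\mathbb E[\{g(X_1)-g(X_0)\}Ff(X_1)]$. This is $\frac12\sum_e\sum J_e\nabla g\,\{(\bar f+b_e)(c')-(\bar f-b_e)(c)\}$. ∎

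## Appendix B. The posterior of the mixing measure

We say that a statement holds *w.h.p.* if, for each $\eta>0$, its constants can be chosen so that it has probability at least $1-\eta$ for large $n$. Each proof uses finitely many such statements. Constants never depend on $n$ or on test functions. We write $\Pi$ and $\Pi_n$ for the prior and posterior of $G$.

### B.1 A reference law

We use the following result of Pitman (1996, Corollary 20), which is Dirichlet conjugacy in case (F).

> **(PY)** Given the partition $\tau$ of a sample from $G$ and the sampled values, $G=\sum_{S\in\tau}w_S\delta_{\theta_S}+w_\emptyset H$. The weights are $\mathrm{Dir}((a_S)_{S\in\tau\cup\{\emptyset\}})$, and $H\sim\mathrm{PY}(a_\emptyset,\sigma,p_0)$ is independent of them.

Let $\beta=\alpha+K^*\sigma>0$. Let $\mu=sH=\sum_kx_k\delta_{\theta_k}$, where $s=|\mu|\sim\mathrm{Gamma}(\beta)$ and $H\sim\mathrm{PY}(\beta,\sigma,p_0)$ are independent. Put $\nu(dx)=x^{-1-\sigma}e^{-x}dx/\Gamma(1-\sigma)$. The points $(x_k,\theta_k)$ have mean measure $\beta\,\nu\otimes p_0$, and their joint law is as follows.

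- In (F), they are $K-K^*$ i.i.d. points. We set $\zeta=\beta$.
- In (D), they form a Poisson process of intensity $\zeta\,\nu\otimes p_0$, with $\zeta=\beta$.
- In (P), they form such a Poisson process conditionally on $\zeta$, where $\zeta/\sigma\sim\mathrm{Gamma}(\beta/\sigma)$ (Pitman and Yor, 1997, Proposition 21).

Let $h$ be an independent standard Gaussian vector of dimension $d_0=K^*(d+1)-1$, and let $\Lambda$ be the law of $(h,\mu)$. Let $G_h$ be the $K^*$-atomic probability measure whose atoms and free weights are the true ones plus $h/\sqrt n$. Define
$$
G_{h,\mu}=\frac{G_h+\mu/\sqrt n}{1+|\mu|/\sqrt n}. \tag{5}
$$
We call the atoms of $G_h$ *main* and those of $\mu$ *extra*. For large $n$ this map is defined and injective on $\mathcal G_R=\{|h|\le R,\ |\mu|\le R\}$, and we identify subsets of $\mathcal G_R$ with their images.

Fix $\gamma\in(0,1)$ with $\gamma<1+\sigma$. In case (P) also require $\gamma>\sigma$ and $\sigma/\gamma\le r$. Define
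$$
V(\theta)=1+\Big|\frac1{\sqrt n}\sum_i\{L_\theta(Y_i)-1\}\Big|+\frac1n\sum_iL_\theta(Y_i)^2,\qquad
\psi(x,\theta)=x^\gamma V(\theta)+\frac{\min\{1,\sqrt n\,xV(\theta)\}}{\kappa_n},
$$
and
$$
N=|h|+\sum_k\psi(x_k,\theta_k),\qquad A_R=\{N\le R\},\qquad\vartheta(R)=\int\min\{1,\psi/R\}\,d\nu\,dp_0 .
$$
Note that $\sum_iL_\theta(Y_i)\le nV(\theta)$. On $A_R$ we have $|\mu|\le\mu(V)\le R^{1/\gamma}$.

**Lemma 3.** *For every $\epsilon>0$, w.h.p. $\vartheta(R)+\Lambda(A_R^c)\le\epsilon$ for all $R$ above a constant.*

*Proof.* We have $\mathbb EV\le3\chi$. By concavity,
$$
\mathbb E\vartheta(R)\le\int\min\{1,3x^\gamma\chi/R\}\,d\nu\,dp_0+\frac1{R\kappa_n}\int\min\{1,3\sqrt n\,x\chi\}\,d\nu\,dp_0 .
$$
For $y\ge1$ and $\gamma'\in\{\gamma,1\}$, the integral $\int\min\{1,x^{\gamma'}y\}\,d\nu$ is at most $C$ in (F), $C(1+\log y)$ in (D), and $Cy^{\sigma/\gamma'}$ in (P). By (A2), the first term tends to zero as $R\to\infty$ by dominated convergence, and the second is at most $C/R$. Finally, $\Lambda(A_R^c)\le\Lambda(|h|>R/2)+2\beta\vartheta(R)$, and both quantities in the statement decrease in $R$. ∎

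### B.2 Estimates on $A_R$

Given $G$ and the data, the $c_i$ are independent with probabilities
$$
p_{ik}=\frac{w_kL_{ik}}{1+u_i},\qquad L_{ik}=L_{\theta_k}(Y_i),\qquad u_i=\frac{f_G(Y_i)}{f^*(Y_i)}-1 .
$$
Let $j_i$ be a main atom that maximises $L_{ij}$, and write $V_k=V(\theta_k)$.

**Lemma 4.** *Fix $R$. The following hold w.h.p., uniformly on $A_R$.*

*(a) We have $u_i\ge-1/2$ and $|\sum_iu_i|+\sum_iu_i^2\le C$. In particular $p_{ik}\asymp w_kL_{ik}$, and the likelihood ratio $\mathcal L=\prod_i(1+u_i)$ is at least $c$.*

*(b) For main atoms, $\max_i|L_{ij}-L_{\theta_j^*}(Y_i)|\to0$. Moreover $L_{ij}\le C$ and $L_{ij_i}\ge1/2$.*

*(c) Given $G$, with probability at least $1-n^{-2}$, each main atom receives at least $cn$ points, the extra atoms receive at most $C\sqrt n$ points in total, and $|\rho|\le C\kappa_n$.*

*Proof.* By (A1),
$$
f_{G_h}/f^*-1=n^{-1/2}h\cdot\dot L+O(|h|^2B^2/n),
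$$
where the score $\dot L$ is centred and $|\dot L|\le CB^2$. Also $|L_{ij}-L_{\theta_j^*}(Y_i)|\le RB(Y_i)^2/\sqrt n$ and $\max_iB(Y_i)^2=o_{\mathbb P}(\sqrt n)$. This gives (b), because $L_{\theta^*_j}\le1/w_j^*$ and $L_{ij_i}\ge(f_{G_h}/f^*)(Y_i)$. It also gives $u_i\ge-1/2$.

Next,
$$
(1+|\mu|/\sqrt n)\,u_i=(f_{G_h}/f^*)(Y_i)-1+n^{-1/2}\int\{L_\theta(Y_i)-1\}\,\mu(d\theta).
$$
The sum over $i$ of the last term is at most $\mu(V)$ in absolute value. Its Euclidean norm is at most $2\mu(V)$, by Minkowski's inequality. The expansion above controls the first term. Then (a) follows from $\log(1+u)\ge u-u^2$ for $u\geq-1/2$.

The first two claims in (c) are Chernoff bounds. The relevant means are at least $cn$ and at most $C\sqrt n\,\mu(V)$, respectively.

For the third claim, an extra atom has mean count $m_k\le C\sqrt n\,x_kV_k$. Hence $\sum_k\min\{1,m_k\}\le C\kappa_n$, and at most $C\kappa_n$ extra atoms have $m_k>1$. The atoms of a given set are all occupied with probability at most $\prod m_k$. So at least $j$ of the remaining atoms are occupied with probability at most $(C\kappa_n)^j/j!$. In (D) and (P) this is below $n^{-3}$ for $j=\lceil C'\kappa_n\rceil$. In (F) the claim is trivial. ∎

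### B.3 Comparison of the posterior with the reference law

**Lemma 5.** *The following hold w.h.p.*

*(a) For each $R$, $\Pi_n\ge c_R\Lambda$ on $A_R$.*

*(b) For each $\epsilon>0$ there are $R_0$ and $C_0$ such that $\int\Phi\,d\Pi_n\le\epsilon+C_0\int_{A_{R_0}}\Phi\,d\Lambda$ for all measurable $\Phi(G)\in[0,1]$.*

*(c) $\mathbb E_\pi[1/|\rho|]\le C/\kappa_n$.*

*Proof.* **Step 1: a test.** Put
$$
D(G)=G(\ell)+\sum_j|G(B_j)-w_j^*|+\sum_j\Big|\int_{B_j}(\theta-\theta_j^*)\,dG\Big| .
$$
By linear independence there is a bounded vector of functions $T'$ dual to the $f_{\theta_j^*}$ and their first derivatives. By Taylor's theorem, $\int T'f_\theta$ equals $\big(\mathbb 1_{B_j}(\theta),\,\mathbb 1_{B_j}(\theta)(\theta-\theta_j^*)\big)_j$ up to an error $O(\ell(\theta))$. Together with (A3), this gives $D(G)\le C|\int(T,T')(f_G-f^*)|$.

Let $E_n$ be the event that the sample mean of $(T,T')$ is within $C/\sqrt n$ of its true mean. It holds w.h.p. If the data are instead drawn from $f_G$, Hoeffding's inequality gives
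$$
\mathbb P_G(E_n)^{1/2}\le Ce^{-\sqrt nD(G)}. \tag{6}
$$

**Step 2: prior mass.** Apply (PY) to $K^*$ draws with distinct values. It shows that the mean measure of $G$ together with an ordered choice of $K^*$ distinct atoms is
$$
C\,t^{\beta-1}\prod_jw_j^{-1-\sigma}p_0(\theta_j)\;dw\,d\theta\;\mathrm{PY}_{\beta,\sigma}(dH),\qquad G=\sum_jw_j\delta_{\theta_j}+tH,\quad t=1-\sum_jw_j . \tag{7}
$$
Put $Z_n=n^{-(d_0+\beta)/2}$. A change of variables shows that $\Pi\asymp Z_n\Lambda$ on each $\mathcal G_R$.

Let $w_0=\min_jw_j^*/2$. If $D(G)<w_0$, choose the largest atom in each $B_j$ as the marked atom in (7). Let $X(H)\geq 1$ be the maximum over $j$ of $H(B_j)$ divided by the largest atom of $H$ in $B_j$, with $0/0=1$. Then $w_0\le G(B_j)\le w_j(1+X)$.

Now integrate $e^{-\sqrt nD}$ against (7). Each $\theta_j$ contributes at most $C(\sqrt n\,w_j)^{-d}$. We bound $w_j^{-1-\sigma-d}$ by $CX^{d+2}$. For fixed $t$, each of the $K^*-1$ free weights then contributes at most $C/\sqrt n$. Finally $G(\ell)\ge tH(\ell)$. Substituting $s=\sqrt n\,t$ and writing $p=K^*(d+2)$, we get for every $\Psi\ge0$
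$$
\int_{D<w_0}e^{-\sqrt nD(G)}\,\Psi(\sqrt n\,tH)\,d\Pi\le CZ_n\,\mathbb E_\Lambda\big[X(\mu)^pe^{\mu(1-\ell)}\Psi(\mu)\big]. \tag{8}
$$
The region $D\ge w_0$ contributes at most $e^{-w_0\sqrt n}$ when $\Psi\le 1$.

**Step 3: the expectation in (8) is finite for $\Psi=1$.** In (F) we have $X\le K$ and $\mathbb Ee^{\mu(1-\ell)}=(\int\ell^{-a}dp_0)^{K-K^*}$. This is finite because $a<d/2$.

In the other cases $\mathbb E[e^{\mu(1-\ell)}\mid\zeta]=e^{\zeta I}$. In (D), $I=-\int\log\ell\,dp_0<\infty$. In (P), $I=(1-\int\ell^\sigma dp_0)/\sigma<1/\sigma$. So the tilt by $e^{\mu(1-\ell)}$ can be normalised. Under the tilted law, $\zeta$ is constant in (D) and gamma with shape $\beta/\sigma>1$ in (P). Given $\zeta$, the atoms are Poisson with intensity $\zeta x^{-1-\sigma}e^{-x\ell(\theta)}dx\,p_0(d\theta)/\Gamma(1-\sigma)$.

Condition on $\zeta$ and on the largest weight $m$ in $B_j$. The other atoms in $B_j$ form a Poisson process restricted to $x<m$. Every cumulant of their total weight divided by $m$ is at most $C\zeta m^{-\sigma}$. In (P), the number of weights in $B_j$ above $y\le1$ has mean at least $c\zeta y^{-\sigma}$. Hence $\mathbb P(\zeta m^{-\sigma}>y'\mid\zeta)\le e^{-cy'}$ for $y'\ge\zeta$. In both cases the tilted law therefore satisfies
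$$
\mathbb E[X^p\mid\zeta]\le C(1+\zeta)^p . \tag{9}
$$
This proves finiteness.

**Step 4: proof of (a) and (b).** By (6) and (8), $\mathbb E[\mathbb 1_{E_n}\int\mathcal L\,d\Pi]\le CZ_n$. By Lemmas 3 and 4(a), $\int\mathcal L\,d\Pi\ge cZ_n$ w.h.p. Hence $\int\mathcal L\,d\Pi\asymp Z_n$ w.h.p., and (a) follows from Lemma 4(a).

For (b), split the space into three parts.

*Outside $\mathcal G_R$.* By (8), the part of $Z_n^{-1}\int e^{-\sqrt nD}d\Pi$ with $\sqrt n\,t>R'$ is small for large $R'$. When $\sqrt n\,t\le R'$, we have $G=G_{h,\mu}$ with $|\mu|\le2R'$ and $\sqrt nD\ge c|h|-CR'$. There the measure (7) is at most $C_{R'}Z_n\,dh\,\Lambda(d\mu)$. So the part with $|h|>R$ is small for large $R$. By (6) and Markov's inequality, $\Pi_n(\mathcal G_R^c)$ is small w.h.p.

*On $\mathcal G_R\cap\{\mu(\sqrt\chi)>R''\}$.* We have $\mu(\sqrt\chi)<\infty$ almost surely, since $\min\{1,x\sqrt\chi\}\le\min\{1,x^\gamma\chi\}$ is integrable. As $\mathbb E\mathcal L=1$, this set has small posterior mass w.h.p. for large $R''$.

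*On the remainder.* Here $\mathbb Eu_1^2\le C/n$, so $\mathbb E\mathcal L^2\le C$. Thus $\int\mathcal L^2d\Lambda\le C$ over this set w.h.p. By Cauchy–Schwarz, its contribution to $\int\Phi\,d\Pi_n$ is at most $C\{\int_{A_{R_0}}\Phi\,d\Lambda+\Lambda(A_{R_0}^c)\}^{1/2}$. Lemma 3 and the bound $\sqrt y\le\epsilon'+y/\epsilon'$ give (b).

**Step 5: proof of (c).** Case (F) is trivial. Otherwise let $O$ be the number of atoms of $G$ outside $\bigcup_jB_j$ with weight at least $1/n$. Under $\mathbb P_G$, any given $j$ of them are all empty with probability at most $e^{-j}$. So at least $3O/4$ are empty with probability at most $2^Oe^{-3O/4}$, and $\mathbb E_G|\rho|^{-2}\le C(1+O)^{-2}$. By Cauchy–Schwarz and (6),
$$
\mathbb E\Big[\mathbb 1_{E_n}\int\mathcal L\,d\Pi\ \ \mathbb E_\pi\frac1{|\rho|}\Big]=\int\mathbb E_G\frac{\mathbb 1_{E_n}}{|\rho|}\,d\Pi\le C\int\frac{e^{-\sqrt nD}}{1+O}\,d\Pi .
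$$
Under the tilted law and given $\zeta$, the count $O$ is Poisson with mean at least $c\zeta\kappa_n$, and it is independent of $X$. By (8) and (9), the right side is at most $CZ_n\kappa_n^{-1}\mathbb E[(1+\zeta)^p/\zeta]$. This expectation is finite, because $\zeta$ is constant or has shape greater than one. Dividing by $\int\mathcal L\,d\Pi\asymp Z_n$ gives (c). ∎

## Appendix C. Proofs of the upper bounds

Let $g$ be a $[0,1]$-valued function of $\rho$. Set $x_k=1$ for main atoms. Let $\Delta_{ik}$ and $d_{ik}$ be the first and second moments of $g(c_{-i},k)-g(c_{-i},j_i)$, given $G$ and the data. Define
$$
e_k=\sum_i\min\{1,L_{ik}\}\,d_{ik},\qquad\mathcal D_G=\sum_kx_ke_k,\qquad\mathcal S_G=\sum_{i,k}p_{ik}d_{ik},
$$
where $k$ runs over all atoms.

**Lemma 6.** *For each $\epsilon>0$ there are $R$ and $C$ such that w.h.p., for all $g$,*
$$
\mathrm{Var}_\pi(g)\le\epsilon+C\int_{A_R}\mathcal D_G\,d\Pi_n .
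$$

*Proof.* **Step 1: variance given $G$.** The Efron–Stein inequality gives $\mathrm{Var}(g\mid G)\le\mathcal S_G$. On $A_R$, main atoms have $p_{ik}\le C_R\min\{1,L_{ik}\}$ and extra atoms have $p_{ik}\le Cx_kL_{ik}/\sqrt n$. For every $M_1\ge1$,
$$
L/\sqrt n\le M_1\min\{1,L\}+L^2/(nM_1).
$$
Since $d_{ik}\le1$ and $\mu(V)\le C_R$, it follows that
$$
\mathcal S_G\le C_R\,(M_1\mathcal D_G+1/M_1). \tag{10}
$$

**Step 2: derivatives of $\hat g(h,\mu)=\mathbb E[g\mid G_{h,\mu},Y]$.** Suppose the unnormalised allocation weights are perturbed with logarithmic derivatives $\lambda_{ik}$. Then $\hat g$ has derivative
$$
\sum_{i,k}p_{ik}\lambda_{ik}\Big(\Delta_{ik}-\sum_lp_{il}\Delta_{il}\Big).
$$
For a coordinate of $h$ we have $|\lambda_{ik}|\le CB(Y_i)/\sqrt n$. Hence $|\nabla_h\hat g|^2\le C\mathcal S_G$.

For the derivative $\partial_k$ in an extra weight $x_k$, we have $p_{ik}\lambda_{ik}\le CL_{ik}/\sqrt n$ and the other $\lambda_{il}$ vanish. Also $n^{-1}\sum_iL_{ik}^2/\min\{1,L_{ik}\}\le2V_k$. Cauchy–Schwarz gives $(\partial_k\hat g)^2\le CV_k(e_k+\mathcal S_G)$. Since $x_k^\gamma V_k\le R$ and $\mu(V)\le C_R$ on $A_R$,
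$$
|\nabla_h\hat g|^2+\sum_kx_k^{1+\gamma}(\partial_k\hat g)^2+\Big(\sum_kx_k\partial_k\hat g\Big)^2\le C_R(\mathcal D_G+\mathcal S_G), \tag{11}
$$
where the sums run over extra atoms.

**Step 3: variance given $\zeta$.** Let $\phi=\min\{1,(2-2N/R)_+\}$ and $\tilde g=\phi\hat g$. Put
$$
\mathcal I=\int_{A_R}(\mathcal D_G+\mathcal S_G)\,d\Lambda,\qquad\epsilon_R=R^{-2}+\vartheta(R)+\Lambda(A_{R/2}^c).
$$
Write $\mu^{-k}$ for $\mu$ with atom $k$ deleted. Then
$$
\mathbb E_\Lambda\mathrm{Var}(\tilde g\mid\zeta)\le\mathbb E_\Lambda|\nabla_h\tilde g|^2+\mathbb E_\Lambda\sum_k\{\tilde g(h,\mu)-\tilde g(h,\mu^{-k})\}^2 .
$$
The first term comes from the Gaussian Poincaré inequality. The second comes from Efron–Stein in case (F). In (D) and (P) it comes from the Poisson Poincaré inequality, rewritten by Mecke's formula (Last and Penrose, 2017, Theorems 18.7 and 4.1).

Each summand is at most
$$
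2\cdot\mathbb 1_{A_R}(h,\mu)\{\hat g(h,\mu)-\hat g(h,\mu^{-k})\}^2+4\min\{1,\psi(x_k,\theta_k)/R\}.
$$
By Mecke's formula, or by independence in (F), the weight $x_k$ is integrated against $\nu$ with $h$, $\mu^{-k}$ and $\theta_k$ held fixed. Since $\psi$ increases in $x$, the constraint $A_R$ restricts $x_k$ to an interval $(0,x_0]$ with $x_0\le R^{1/\gamma}$.

For $u\in C^1[0,x_0]$, Cauchy–Schwarz gives $\{u(x)-u(0)\}^2\le Cx^{1+\sigma-\gamma}\int_0^{x_0}y^{\gamma-\sigma}u'(y)^2dy$. Since $\gamma<1$, this yields the Hardy inequality
$$
\int_0^{x_0}\{u(x)-u(0)\}^2\,d\nu\le C_R\int_0^{x_0}x^{1+\gamma}u'(x)^2\,d\nu .
$$
Apply it to $\hat g$ as a function of $x_k$. With (11) and $|\nabla_h\phi|\le2/R$, we obtain
$$
\mathbb E_\Lambda\mathrm{Var}(\tilde g\mid\zeta)\le C_R\mathcal I+C\epsilon_R, \tag{12}
$$
where the second constant does not depend on $R$.

**Step 4: removing $\zeta$.** This is needed only in case (P). The law of $\log s$ is log-concave, so it satisfies a Poincaré inequality (Bobkov, 1999). We have $s\partial_s\hat g=\sum_kx_k\partial_k\hat g$. Concavity of $\psi$ in $x$ gives $0\le s\partial_sN\le N$, and hence $|s\partial_s\phi|\le2\cdot\mathbb 1\{N>R/2\}$. By (11), the bound (12) therefore also holds for $\mathbb E_\Lambda\mathrm{Var}(\tilde g\mid h,H)$.

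Put $g_1=\mathbb E[\tilde g\mid\zeta]$ and $g_2=\mathbb E[\tilde g\mid h,H]$. Then $\mathbb E_\Lambda(g_1-g_2)^2\le C_R\mathcal I+C\epsilon_R$.

Almost surely, $\zeta$ is a constant multiple of $\lim_{x\to0}x^\sigma\#\{k:x_k>x\}$. So $\zeta$ equals $s^\sigma$ times a positive function of $H$, and given $(h,H)$ it has a positive density on $(0,\infty)$. Consequently the product of the laws of $\zeta$ and $(h,H)$ has a density $\varpi$ with respect to their joint law. This density does not depend on $n$. For every $M_2\ge1$,
$$
\mathrm{Var}(g_1)\le\mathbb E_\Lambda[\varpi(g_1-g_2)^2]\le M_2\,\mathbb E_\Lambda(g_1-g_2)^2+\mathbb E_\Lambda[\varpi;\varpi>M_2].
$$
Taking $\varpi=1$ in (F) and (D), we have in all cases
$$
\mathrm{Var}_\Lambda(\tilde g)\le M_2(C_R\mathcal I+C\epsilon_R)+\mathbb E_\Lambda[\varpi;\varpi>M_2]. \tag{13}
$$

**Step 5: conclusion.** Apply Lemma 5(b) to $\Phi(G)=\mathbb E[(g-\mathbb E_\Lambda\tilde g)^2\mid G,Y]$. For $R\ge2R_0$ we have $\tilde g=\hat g$ on $A_{R_0}$. Therefore
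$$
\mathrm{Var}_\pi(g)\le\epsilon/4+C_0\{\mathcal I+\mathrm{Var}_\Lambda(\tilde g)\}.
$$
Insert (13) and (10). Choose $M_2$, then $R$ by Lemma 3, then $M_1$, so that each of the three remaining error terms is at most $\epsilon/4$. Finally, Lemma 5(a) replaces $\Lambda$ by $\Pi_n$. ∎

The next lemma integrates out $G$, in the spirit of Liu (1994).

**Lemma 7.** *Fix $R$. W.h.p., for all $g$,*
$$
\int_{A_R}\mathcal D_G\,d\Pi_n\le\frac Cn+C\min\big\{n\,\mathcal E_{P_{\rm C}}(g),\ n\kappa_n\,\mathcal E_{P_{\rm R}}(g),\ n^{3/2}\kappa_n\,\mathcal E_{Q_{\rm MG}}(g)\big\}.
$$

*Proof.* Call $\tau$ *good* if $|\tau|\le C\kappa_n$ and at most $C\sqrt n$ points lie outside its $K^*$ largest blocks. Call a block *large* if it has at least $cn$ points. By Lemma 4(c), we may restrict each $d_{ik}$ to those $c_{-i}$ for which $\tau$ is good and the block of $j_i$ is large. The total error is at most $C/n$.

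*The Gibbs sampler.* On $A_R$ we have $x_k\min\{1,L_{ik}\}\le C\sqrt n\,p_{ik}p_{ij_i}$. So the restricted sum is at most
$$
C\sqrt n\sum_i\mathbb E\big[\mathbb 1\{\tau\text{ good}\}\,\mathrm{Var}(g\mid c_{-i},G)\big]\le C\sqrt n\sum_i\mathbb E\big[\mathbb 1\{\tau\text{ good}\}\,\mathrm{Var}(g\mid\tau)\big],
$$
with expectations under the posterior. This is at most $Cn^{3/2}\kappa_n\mathcal E_{Q_{\rm MG}}(g)$.

*Integrating out $G$.* On $A_R$, Lemma 4 gives
$$
x_k\min\{1,L_{ik}\}\le C\min\{1,\sqrt n\,w_k\}\,\frac{\min\{f_{\theta_k}(Y_i),f_{\theta_{j_i}}(Y_i)\}}{f_G(Y_i)} .
$$
Replace the block of $j_i$ by a sum over all large blocks $S'$, and drop the restriction to $A_R$. The factor $1/f_G(Y_i)$ removes $Y_i$ from the likelihood. Each $\tau$ then has weight $(n-1+\alpha)z_\tau$, and $G$ follows its law given $(\tau,Y_{-i})$.

By (PY), under this law the weights $w_S$ are independent of the atoms and of $H$. We bound the two factors separately.

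- For $S\in\tau$, $\mathbb E\min\{1,\sqrt n\,w_S\}\le C\hat a_S/\sqrt n$.
- The unoccupied atoms together contribute $\sqrt n\,\mathbb Ew_\emptyset\le C\hat a_\emptyset/\sqrt n$, since $a_\emptyset\le\sqrt n$ for good $\tau$ and large $n$.
- The expected minimum of the two densities is at most $\min\{q_S,q_{S'}\}$. For $S=\emptyset$ the first atom is averaged over $H$.

So the restricted sum is at most
$$
Cn\sum_i\sum_{\tau\text{ good}}\ \sum_{S\in\tau\cup\{\emptyset\}}\ \sum_{S'\text{ large}}z_\tau\frac{\hat a_S}{\sqrt n}\min\{q_S,q_{S'}\}\,\{g(\tau^S)-g(\tau^{S'})\}^2 . \tag{14}
$$
It remains to bound below the stationary flow from $\tau^S$ to $\tau^{S'}$ through $i$. Note that $a_S\ge c(|S|+1)$ whenever $a_S>0$.

*The kernel $P_{\rm R}$.* By (2), the pair is selected with probability at least $c/\kappa_n$. The flow is therefore at least
$$
\frac{c\,z_\tau}{\kappa_n}\min\Big\{\frac{a_Sq_S}{|S|+1},\frac{a_{S'}q_{S'}}{|S'|+1}\Big\}\ge\frac{c\,z_\tau}{\kappa_n}\min\{q_S,q_{S'}\}.
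$$
In case (F) with $S=\emptyset$, the acceptance ratio has $a$ in place of $a_\emptyset\ge a$ in its denominator, which only increases the flow. Since $\hat a_S\le\sqrt n$, the sum (14) is at most $Cn\kappa_n\mathcal E_{P_{\rm R}}(g)$.

*The kernel $P_{\rm C}$.* For good $\tau$, the normalising constants in steps 1 and 2 of the algorithm are at most $C\sqrt n$. Hence $a_Sr_i(\tau^S)\ge c\hat a_S/\sqrt n$, and likewise for $S'$. The flow is at least $cz_\tau\hat a_S\hat a_{S'}\min\{q_S,q_{S'}\}/n$. Since $\hat a_{S'}=\sqrt n$, the sum (14) is at most $Cn\mathcal E_{P_{\rm C}}(g)$. ∎

**Proof of the upper bounds in Theorems 1 and 2.** All the kernels commute with permutations of labels. For $Q_{\rm MG}$, $Q_{\rm R}$ and $Q_{\rm C}$, combine Lemmas 6 and 7 with Lemma 1(a).

For $Q_{\rm NR}$, use the class of permutation-invariant functions $f(c,v)\in[0,1]$. For such $f$, the average $\bar f$ is a function of $\rho$. Lemmas 6 and 7 and inequality (3) give
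$$
\mathrm{Var}(f)=\mathrm{Var}_\pi(\bar f)+\mathbb E_\pi\mathrm{Var}_vf\le2\epsilon+(Cn\kappa_n+n/\xi)\,\mathcal E_{P_{\rm NR}}(f).
$$
Lemma 1(a) applies again. ∎

## Appendix D. Proofs of the lower bounds

### D.1 Proof of Proposition 4

Write $\mathcal E=\mathcal E_{P_{\rm NR}}(f)$ and $\varkappa=\mathbb E_\pi[1/|\rho|]+n^{-1/2}$. For a pair $e=\{k,l\}$ oriented as $k\to l$, put
$$
y_k=\frac{t_k}{n_k+\sqrt n},\qquad\lambda_k=\frac{n_k}{n_k+\sqrt n},\qquad s_e=(|y_k|+|y_l|)\,\mathbb 1\{U\in\operatorname{supp}\varphi\}.
$$
We have $\sum_k(n_k+\sqrt n)y_k^2=\sqrt n\,U$. By (2), $p_c(e)\le2/|\rho|$ and $\sum_{e\ni k}p_c(e)\le n_k/n+2/|\rho|$. Therefore
$$
\mathbb E_\pi\sum_ep_c(e)s_e^2+\mathbb E_\pi\sum_ep_c(e)^2\le C\varkappa. \tag{15}
$$

Adding point $i$ to cluster $l$ changes $\sqrt n\,U_l$ by $2T_iy_l-y_l^2+(T_i-y_l)^2/(n_l+1+\sqrt n)$. Removal is analogous. So when $i$ moves from $k$ to $l$,
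$$
\nabla g=n^{-1/2}\varphi'(U)\,(y_l-y_k)(2T_i-y_k-y_l)+O(1/n). \tag{16}
$$
By (15), $\sum_e\sum J_e(\nabla g)^2\le C\varkappa/n$. This proves the bound for $P_{\rm R}$. With (3), it also controls the two gradient terms in (4). It remains to show that
$$
I=\sqrt n\sum_e\sum J_e\,\nabla g\;b_e(c)
$$
is *negligible*, by which we mean at most $C\sqrt{\varkappa\mathcal E}$ in absolute value. By Cauchy–Schwarz, Lemma 2 and (15), the following three quantities are negligible:
$$
\mathbb E_\pi\sum_ep_c(e)\varrho_es_e|b_e|,\qquad n^{-1/2}\,\mathbb E_\pi\sum_ep_c(e)|b_e|,\qquad\sum_e\sum J_e\,s_e(c)|\nabla b_e| . \tag{17}
$$

**The mean increment.** Pairs of empty clusters are never selected, so assume $n_e=n_k+n_l>0$. Let $m_e=(t_k+t_l)/n_e$. Both $n_e$ and $m_e$ are unchanged by moves within $e$. Let $m_k=t_k/n_k$, with $m_k=m_e$ if $n_k=0$, and define $m_l$ likewise. Since the proposed point is uniform in its cluster,
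$$
\sum_{c'}J_e(c,c')T_i=\pi(c)p_c(e)\{m_k+O(\varrho_e)\},\qquad\sum_{c''}J_e(c'',c)T_i=\pi(c)p_c(e)\{m_l+O(\varrho_e)\}, \tag{18}
$$
where $i$ is the moved point. The first formula also holds with $T_i$ and $m_k$ replaced by $1$. By (16), up to negligible terms,
$$
I=\mathbb E_\pi\sum_ep_c(e)\,\varphi'(U)\,(y_l-y_k)(2m_k-y_k-y_l)\,b_e .
$$

Put $r_k=n_k/n_e$ and $r_l=n_l/n_e$. Then $y_k=\lambda_km_k$, $m_k=m_e+r_l(m_k-m_l)$ and $m_l=m_e-r_k(m_k-m_l)$. Expanding gives
$$
(y_l-y_k)(2m_k-y_k-y_l)=\omega_e\,(m_k-m_l)+\omega_e',
$$
where
$$
\begin{aligned}
\omega_e&=(y_l-y_k)\{(2-\lambda_k)r_l+\lambda_lr_k\}-(2-\lambda_k-\lambda_l)(\lambda_lr_k+\lambda_kr_l)\,m_e,\\
\omega_e'&=(\lambda_l-\lambda_k)(2-\lambda_k-\lambda_l)\,m_e^2 .
\end{aligned}
$$

**The term $\omega_e'$.** Since $\lambda_k,\lambda_l\le n_e/(n_e+\sqrt n)$, we have $|\omega_e'|\le4\sqrt n\,(U_k+U_l)/n_e$. For occupied $k$, (2) gives $\sum_{e\ni k}\{p_c(e)/n_e\}^2\le C/(n^2|\rho|)$. Hence
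$$
\sum_e\{p_c(e)\varphi'(U)\omega_e'\}^2\le\frac{C}{n|\rho|}.
$$
Since $\mathbb E_\pi\sum_eb_e^2\le n\mathcal E/\xi$, this term is negligible.

**The term $\omega_e$.** Put $\tilde\omega_e=\varphi'(U)\omega_e$. We have $|m_e|\max\{\lambda_k,\lambda_l\}\le|y_k|+|y_l|$, so $|\tilde\omega_e|\le Cs_e$.

A move within $e$ changes $U,y_k,y_l,\lambda_k,\lambda_l$ by $O(n^{-1/2})$. It changes $r_k$ and $r_l$ by $1/n_e$, and their coefficients in $\omega_e$ are $O(n_e/\sqrt n)$. Therefore $|\nabla\tilde\omega_e|\le Cn^{-1/2}$.

Subtract the two identities in (18), multiply by $\tilde\omega_eb_e$, and sum over $c$ and $e$. Up to a negligible term,
$$
\mathbb E_\pi\sum_ep_c(e)(m_k-m_l)\,\tilde\omega_eb_e=-\sum_e\sum J_e\,T_i\,\{\tilde\omega_e(c)\nabla b_e+b_e(c')\nabla\tilde\omega_e\}.
$$
The two terms on the right are bounded by constant multiples of the third and second quantities in (17), respectively. ∎

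### D.2 The slow statistics are not degenerate

From now on take $T_i=T(Y_i)$ in the definition of $U$. Also define $U'=\sum_{S\in\rho}\psi_0(|S|/\sqrt n)$, where $\psi_0(x)=\min\{x,1/x\}$.

**Lemma 8.** *Let $W$ be $U$ or $U'$. There are constants $u_0,c>0$ such that w.h.p. $\pi(W<2u_0)\le1/4$ and $\pi(W\le u_0)\ge c$.*

*Proof.* Draw $(h,\mu)\sim\Lambda$ independently of the data, and then draw the allocations given $G_{h,\mu}$. By Lemma 3, estimates that hold on every $A_R$ yield statements in probability under this joint law.

By Lemma 4(a) and Cauchy–Schwarz, $\sum_i|p_{ik}-w_kL_{ik}|$ is at most $Cx_kV_k$ for extra atoms and at most $C\sqrt n$ for main atoms. Chebyshev's inequality then gives three facts.

- The extra atoms receive $\sqrt n\{|\mu|+o_{\mathbb P}(1)\}$ points in total.
- The largest extra atom $(x,\theta)$ has $n_k/\sqrt n\to x$ and $t_k/\sqrt n\to x\bar T(\theta)$ in probability. Here we use the law of large numbers for fixed $\theta$.
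- Each main atom has $n/n_j=O_{\mathbb P}(1)$ and $t_j=O_{\mathbb P}(\sqrt n)$. Indeed $\bar T(\theta_j^*)=0$, and $\sum_i|L_{ij}-L_{\theta_j^*}(Y_i)|=O_{\mathbb P}(\sqrt n)$.

Each block $S$ contributes at most $|S|/\sqrt n$ to $W$. Therefore
$$
W_0-o_{\mathbb P}(1)\le W\le|\mu|+o_{\mathbb P}(1),
$$
where $W_0=x^2\bar T(\theta)^2/(1+x)$ for $U$, and $W_0=\psi_0(x)$ for $U'$. In both cases $W_0>0$ almost surely.

For small $u_0$, the first claim follows from Lemma 5(b) with $\Phi=\mathbb P(W<2u_0\mid G,Y)$. By Lemma 5(a),
$$
\pi(W\le u_0)\ge c_R\{\Lambda(|\mu|\le u_0/2)-\Lambda(A_R^c)-o_{\mathbb P}(1)\}.
$$
Taking $R$ large gives the second claim. ∎

### D.3 Proof of the lower bounds in Theorem 1

Take $\varphi$ smooth, equal to $1$ on $[0,u_0]$ and to $0$ on $[2u_0,\infty)$, and let $g=\varphi(U)$. By Lemma 8, $g$ satisfies the hypotheses of Lemma 1(b) with a constant $M$. For $Q_{\rm R}$ and $Q_{\rm NR}$, Proposition 4 and Lemma 5(c) give $\Gamma\le C/(n\kappa_n)$.

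For $Q_{\rm MG}$, (16) bounds $(\nabla g)^2$ by $C(y_k^2+y_l^2+1/n)/n$. Here we may evaluate $y_k$ before the move and $y_l$ after it. For large $n$, $\nabla g$ vanishes unless $U\le3u_0$ at both ends. By reversibility the two terms contribute equally. Each point is moved with probability at most $1/(n|\rho|)$, so
$$
\mathcal E_{Q_{\rm MG}}(g)\le\frac C{n^2}\,\mathbb E_\pi\Big[\frac{1+\sum_kn_ky_k^2}{|\rho|};\ U\le3u_0\Big]\le\frac C{n^{3/2}\kappa_n}.
$$
Lemma 1(b) completes the proof. ∎

### D.4 Proof of the lower bound in Theorem 2

By Lemma 5(b), choose $R$ with $\Pi_n(A_R)\ge7/8$. The densities are positive, so w.h.p. at least $n/2$ indices satisfy $\min\{L_{\theta_1^*}(Y_i),L_{\theta_2^*}(Y_i)\}\ge c$. By Lemma 4, these indices have $p_{i1},p_{i2}\ge c_1$ on $A_R$.

Let $I$ be a set of $m$ such indices, and let $E_I$ be the event that they all lie in one block. Then
$$
c_1^m/2\le\pi(E_I)\le1/8+(1-c_1)^{m-1}.
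$$
Fix $m$ so that the right side is at most $1/4$, and put $M=2c_1^{-m}$.

In $t$ stationary steps at most $t$ indices are reallocated. So we can choose $I$ such that the probability of reallocating some element of $I$ is at most $2mt/n$. Start from the invariant law conditioned on $E_I$, which is $M$-warm. The distance to $\pi$ at time $t$ is at least $3/4-2Mmt/n$. This exceeds $1/4$ for $t<n/(4Mm)$. ∎

### D.5 Proof of Theorem 3

Let $g=\varphi(U')$, with $\varphi$ chosen as in Section D.3, and write $x_S=|S|/\sqrt n$.

A single-point move changes the term of a block $S$ by at most $C\min\{1,x_S^{-2}\}/\sqrt n$. A point of $S$ is selected with probability $x_S/\sqrt n$. By reversibility it suffices to count the source block, so
$$
\mathcal E_{P_{\rm MG}}(g)\le Cn^{-3/2}\,\mathbb E_\pi\Big[\sum_Sx_S\min\{1,x_S^{-4}\};\ U'\le3u_0\Big]\le Cn^{-3/2}.
$$

For $P_{\rm SM}$ it suffices, again by reversibility, to count merges. Merging $S$ with a block at least as large changes $U'$ by at most $2\psi_0(x_S)\le2$. A selected observation lies in $S$ with probability at most $Cx_S/\sqrt n$. Since $x\psi_0(x)\le1$,
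$$
\mathcal E_{P_{\rm SM}}(g)\le Cn^{-1/2}\,\mathbb E_\pi\Big[\sum_Sx_S\psi_0(x_S)^2;\ U'\le2u_0+2\Big]\le Cn^{-1/2}.
$$
Hence $\mathcal E_Q(g)\le C(n^{-3/2}+pn^{-1/2})$. Lemmas 8 and 1(b) give the result. ∎

## Appendix E. Verification of the assumptions

For both kernels below, the smoothness conditions in (A1) hold with $B(y)=Ce^{C|y|}$. The linear independence in (A3) is that of exponential polynomials with distinct exponents. Fix $0<\epsilon<1/(2K^*)$.

**Gaussian kernel $N(\theta,I)$.** We have $\chi(\theta)\le e^{|\theta-\theta_1^*|^2}/w_1^*$, which gives (A2) for the base measures listed in Section 3.1. Take $\bar T$ proportional to $\prod_j(1-e^{-\epsilon|\theta-\theta_j^*|^2})$. This is a constant plus a linear combination of Gaussian functions of variance greater than one. Each of these is the convolution of $N(0,I)$ with a bounded function, so a bounded $T$ exists.

**Poisson kernel.** We have $\chi(\theta)\le e^{(\theta-\theta_1^*)^2/\theta_1^*}/w_1^*$, which again gives (A2) in the listed cases. Take $\bar T$ proportional to $\prod_j(e^{-\epsilon\theta}-e^{-\epsilon\theta_j^*})^2$. For $0\le m\le2K^*$, the function $e^{-m\epsilon\theta}$ is the expectation of the bounded function $(1-m\epsilon)^Y$. So a bounded $T$ exists.
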